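\documentclass[11pt, letterpaper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cc}{\mathcal}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\begin{document}

\title{Critical fluctuations of the mean-field Ghatak--Sherrington model: the tricritical point and its wings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the fluctuations of the spin-one Ghatak--Sherrington model at points where its self-overlap is critical. At the tricritical point the overlaps live on the scale $N^{-1/3}$ and are described by a sextic perturbation of a Gaussian field over the Airy$_1$ process. We also prove that lines of critical points leave the tricritical point in a nonzero external field. On these lines the model behaves like a random-field ferromagnet: the self-overlap deviates from its limit by $N^{-1/6}$ times the cube root of a Gaussian, and $\log Z_N$ acquires a random term of order $N^{1/3}$.
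\end{abstract}

\section{Introduction}

The Ghatak--Sherrington (GS) model \cite{GS77} is a mean-field spin glass whose spins may vanish. We study its original version, with configurations in $\Sigma_N=\{0,\pm1\}^N$ and Hamiltonian
\[H_N(\sigma)=\frac{\beta}{\sqrt N}\sum_{i<j}g_{i,j}\sigma_i\sigma_j+D\sum_i\sigma_i^2+h\sum_i\sigma_i .\]
The $g_{i,j}$ are independent standard Gaussians, $D$ is the crystal field and $h$ is the external field. We write $Z_N=\sum_\sigma e^{H_N(\sigma)}$, $\inner{\cdot}$ for the Gibbs average, and $R_{k,l}=\sigma^k\cdot\sigma^l/N$ for the overlap of two replicas.

Unlike in the SK model, the self-overlap $R_{1,1}$ is an order parameter. The limiting free energy was found in \cite{Pan05}. At high temperature the overlaps concentrate \cite{AC21} and are asymptotically Gaussian \cite{SW24}, and Sheng \cite{She24} obtained a CLT for the free energy by the stochastic calculus method of \cite{CN95,Tin05}. In that regime the self-overlap affects the constants but not the scales. We ask what happens when it becomes critical. Ghatak and Sherrington predicted that the zero-field transition changes from second to first order at the \emph{tricritical point}
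\[\beta=3,\qquad D=D_*:=-\tfrac32-\log4,\qquad h=0 .\]
In Griffiths' picture \cite{Gri70}, two further critical lines should leave such a point, bounding first-order ``wings'' in $h>0$ and $h<0$. We find the limit laws at the tricritical point, prove that these lines exist, and find the limit laws on them.

To describe the first limit, let $\chi_1>\chi_2>\cdots$ be the Airy$_1$ point process. Put $w=\chi_1+1$, $v_j=(w-\chi_j)^{-1}$, $\omega=1+i$ and
\[\Delta=\lim_{y\to\infty}\Big\{\sum_j\Big(v_j-\frac1{\omega y-\chi_j}\Big)-\sqrt{\omega y}\Big\}.\]
The limit exists in probability and is real (Lemma \ref{lem:edge}). Given $\chi$, let $\gamma$ be the law of a sequence of independent variables $\xi_j\sim\cc N(0,v_j)$. For $a,b\in\R$ and replicas $\xi^1,\xi^2,\dots$, set
\[Q_{k,l}=\sum_j(\xi^k_j\xi^l_j-\delta_{kl}v_j)+\delta_{kl}(\Delta-b),\qquad
\cc M(d\xi)=\exp\Big(\big(a+\tfrac w2\big)Q_{1,1}-\tfrac18Q_{1,1}^3\Big)\gamma(d\xi).\]
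We will see that $\cc M$ has finite mass $\cc M(1)$. Let $\cc G_{a,b}=\cc M/\cc M(1)$ and $\cc Z(a,b)=e^{bw/2}\cc M(1)$.

\begin{theorem}[Tricritical point]\label{thm:tri}
Let $h=0$, $\beta=3+3bN^{-1/3}$ and $D=D_*-3bN^{-1/3}+3aN^{-2/3}$. Put $c_N(a,b)=N(\log\frac32-\frac14-\frac12\log\frac\beta3)+aN^{1/3}$. The following limits hold in distribution.
\begin{enumerate}
\item[(i)] $\big(\log Z_N-c_N-\frac1{12}\log N\big)\big/\sqrt{\frac16\log N}\to\cc N(0,1)$.
\item[(ii)] For every $n$, the Gibbs law of $\big(N^{1/3}(3R_{k,l}-\delta_{kl})\big)_{k,l\le n}$ converges, as a random probability measure, to the law of $(Q_{k,l})_{k,l\le n}$ under $\cc G_{a,b}^{\otimes n}$. The limiting law of the self-overlap is not deterministic: it determines $\chi_1$.
\item[(iii)] Using the same couplings for all $(a,b)$, and jointly for finitely many of them,
\[e^{c_N(0,0)-c_N(a,b)}\,\frac{Z_N(a,b)}{Z_N(0,0)}\to\frac{\cc Z(a,b)}{\cc Z(0,0)} .\]
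\end{enumerate}
\end{theorem}

For the wings we need some one-spin quantities. Let
\[W(y,\mu)=1+2e^\mu\cosh y,\qquad m=\partial_y\log W,\qquad s=\partial_\mu\log W .\]
Unless other arguments are shown, these are evaluated at $(h+\sqrt r\eta,\lambda-r/2)$ with $\eta\sim\cc N(0,1)$. Let $q=q(\lambda)$ be the solution of $q=\E m^2$, $r=\beta^2q$, constructed in Lemma \ref{lem:line}, and put
\[p(\lambda)=\E s,\qquad \Lambda(\lambda)=\log W,\qquad \Phi(\lambda)=\E\Lambda+\frac{\beta^2q^2}4-\frac{(\lambda-D)^2}{\beta^2}.\]
The equation $\Phi'=0$ reads $\lambda=D+\beta^2p/2$, and gives back the equations for $(p,q)$ used in \cite{AC21,She24}. By symmetry we only consider $h>0$.

\begin{theorem}[Wing critical lines]\label{thm:wing}
There are $h_0>0$ and smooth functions $\beta_c,D_c,\lambda_c$ of $h\in[0,h_0]$, with
\[\beta_c=3+(0.673\ldots)\,h+O(h^2),\qquad D_c=-\log4-\beta_c^2/6+O(h^2),\]
such that the following hold for each $0<h\le h_0$.
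\begin{enumerate}
\item[(i)] The point $(\beta_c,D_c)$ is the end of a first-order line. That is, for $\beta$ near $\beta_c$ and $D$ in a small interval around $D_c$, the function $f=\lim N^{-1}\E\log Z_N$ is smooth in $D$ if $\beta<\beta_c$, while $\partial_Df$ has exactly one jump if $\beta>\beta_c$.
\end{enumerate}
Now take $(\beta,D)=(\beta_c,D_c)$ and evaluate all functions at $\lambda_c$. Then $f=\Phi$, $\Phi'=\Phi''=\Phi'''=0$, $\kappa:=-\Phi^{(4)}/6>0$ and $q'>0$. Let $(\zeta_0,\zeta_1)$ be centered Gaussian with
\begin{equation}\label{eq:cov}
\Var(c_0\zeta_0+c_1\zeta_1)=\Var(c_0\Lambda+c_1\Lambda')-\frac{\beta^2}2(c_0q+c_1q')^2 .
\end{equation}
Both $\zeta_0$ and $\zeta_1$ have positive variance. Put $\Upsilon=\frac34\kappa^{-1/3}|\zeta_1|^{4/3}$.
\begin{enumerate}
\item[(ii)] We have $\E\log Z_N=Nf+(\E\Upsilon+o(1))N^{1/3}$ and, for $u\in\R$,
\[\E\exp\Big(iu\,\frac{\log Z_N-Nf}{\sqrt N}\Big)=\E e^{iu\zeta_0}+iuN^{-1/6}\,\E[e^{iu\zeta_0}\Upsilon]+o(N^{-1/6}).\]
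\item[(iii)] Jointly with $(\log Z_N-Nf)/\sqrt N\to\zeta_0$, the Gibbs law of $N^{1/6}(R_{1,1}-p,\,R_{1,2}-q)$ converges in distribution to the point mass at $(\zeta_1/\kappa)^{1/3}\,(2/\beta^2,\,q')$.
\end{enumerate}
\end{theorem}

On the wings, the variance of $\zeta_0$ is still given by the formula of \cite{She24}, but the $O(N^{-1/2})$ error found there becomes a term of order $N^{-1/6}$. The limit in (iii) is a point mass, so sample-to-sample fluctuations dominate thermal ones. This is the critical behavior of the random-field Curie--Weiss model \cite{AP91}, although $H_N$ contains no random field. Such self-generated random-field criticality has been predicted for constrained glasses \cite{FP13}.

The closest results to Theorem \ref{thm:tri} are those of Du and Huang for the critical SK model. They prove a CLT with variance $\frac16\log N$ and the opposite shift $-\frac1{12}\log N$ \cite{DH26a}, and describe the overlap by a Gaussian field over Airy$_1$ whose norm is pinned \cite{DH26b}. See also \cite{CLSX26} for the critical window, and \cite{LS22} for an analogue of $\Delta$. We borrow their idea of averaging over the eigenvectors of the coupling matrix. Here the norm fluctuates on the same scale as the spectral edge, so no single sphere approximates the model, and the limit carries the new term $Q_{1,1}^3/8$.

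For Theorem \ref{thm:wing} we run the interpolation of \cite{GT02,Tin05,She24} for a whole family of crystal fields with the same noise, after subtracting a self-overlap correction as in \cite{MP20}. Overlaps are controlled by Talagrand's two-replica bound and the cavity method \cite{Tal11}; see \cite{KN26} for this scheme in the SK model. We do not treat higher spins or large $h$.

\section{Set up}

Let $A$ be the GOE matrix with $A_{ij}=g_{i,j}/\sqrt N$ and $A_{ii}=\sqrt{2/N}\,g_{i,i}$, where the $g_{i,i}$ are new standard Gaussians. The field $X(\sigma)=\frac\beta2\sigma\cdot A\sigma$ has covariance $\frac{\beta^2N}2R_{1,2}^2$. We mostly work with
\[H_N^+=X+D|\sigma|^2+h\sum_i\sigma_i=H_N+V,\qquad V(\sigma)=\frac\beta{\sqrt{2N}}\sum_ig_{i,i}\sigma_i^2,\]
and mark the corresponding objects by $+$.

\begin{lemma}\label{lem:diag}
For bounded $\beta$, $\E|\log Z_N^+-\log Z_N|\le C$. If random sets $\cc S_N\subset\Sigma_N^n$ satisfy $\inner{1_{\cc S_N}}^+\to0$ in probability, then so does $\inner{1_{\cc S_N}}$.
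\end{lemma}
\begin{proof}
We have $Z_N^+/Z_N=\inner{e^V}\ge\inner{e^{-V}}^{-1}$ and $\E\inner{e^{\pm V}}\le e^{\beta^2/4}$. By Cauchy--Schwarz, $\inner{1_{\cc S}}^2\le\inner{1_{\cc S}}^+\inner{e^V}^n\inner{e^{-V}}^n$.
\end{proof}

Write the eigenvalues of $A$ in decreasing order as $2+N^{-2/3}\chi_j^N$, and put $S_N(z)=\sum_j(z-\chi_j^N)^{-1}-N^{1/3}$. We use three known facts. The second is the optimal local law, rescaled and with the semicircle transform expanded at $2$.

\begin{proposition}\label{prop:rmt}
\begin{enumerate}
\item[(a)] \cite{RRV11} The finite-dimensional laws of $(\chi_j^N)$ converge to those of $(\chi_j)$.
\item[(b)] \cite[Theorem 1.1 and Remark 1.3]{BMP22} For some $c>0$ and all $1\le y\le cN^{2/3}$,
\[S_N(\omega y)=-\sqrt{\omega y}+O(yN^{-1/3})+e_N(y),\qquad \E|e_N(y)|^2\le Cy^{-2}.\]
\item[(c)] \cite[Theorem 1]{JKOP} For fixed $y$,
\[\frac{\log|\det(2+yN^{-2/3}-A)|-\frac N2-yN^{1/3}+\frac16\log N}{\sqrt{\frac23\log N}}\to\cc N(0,1).\]
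\end{enumerate}
\end{proposition}

Next we record Gaussian integration by parts in the form we need. Suppose a Hamiltonian depends on $u$ only through a centered Gaussian field with covariance $C^u$, \emph{minus half its variance}. Write $\dot C_{k,l}=\partial_uC^u(\sigma^k,\sigma^l)$. The diagonal terms cancel, and for a function $F$ of $n$ replicas,
\begin{align}
\partial_u\E\log Z&=-\tfrac12\E\inner{\dot C_{1,2}},\label{eq:ibp1}\\
\partial_u\E\inner F&=\E\Big\langle F\Big(\sum_{k<l\le n}\dot C_{k,l}-n\sum_{k\le n}\dot C_{k,n+1}+\frac{n(n+1)}2\dot C_{n+1,n+2}\Big)\Big\rangle.\label{eq:ibp2}
\end{align}

For $\lambda\in\R$, $r=\beta^2q\ge0$ and $t\in[0,1]$, the interpolating Hamiltonian is
\[H_t^\lambda(\sigma)=\sqrt tX(\sigma)+\sum_i\big(h+\sqrt{(1-t)r}\,\eta_i\big)\sigma_i-\frac{t\beta^2N}4R_{1,1}^2+\Big(\lambda-\frac{(1-t)r}2\Big)|\sigma|^2,\]
with the same independent standard Gaussians $\eta_i$ for all $\lambda$. This is the fixed-time form of the forward and backward Brownian motions of \cite{Tin05,She24}. Let $L_t(\lambda)$ be its log-partition function and $\nu_t=\E\inner{\cdot}_t$. With $\Psi(r,\lambda)=\E\log W$, \eqref{eq:ibp1} gives
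\begin{equation}\label{eq:sum}
\frac1N\E L_t(\lambda)=\Psi(r,\lambda)+\frac{t\beta^2q^2}4-\frac{\beta^2}4\int_0^t\nu_u\big((R_{1,2}-q)^2\big)\,du .
\end{equation}
The GS model is recovered from
\begin{equation}\label{eq:HS}
Z_N^+=\sqrt{\frac N{\pi\beta^2}}\int\exp\Big(L_1(\lambda)-\frac{N(\lambda-D)^2}{\beta^2}\Big)d\lambda .
\end{equation}
This defines a joint law of $(\lambda,\sigma)$. Given $\lambda$, the law of $\sigma$ is the Gibbs measure of $H_1^\lambda$. Given $\sigma$,
\begin{equation}\label{eq:cond}
\lambda\sim\cc N\big(D+\beta^2R_{1,1}/2,\ \beta^2/(2N)\big).
\end{equation}

\section{Proof of the tricritical limit theorem}

Put $\theta=\beta/3$ and $x=\sqrt3\sigma$. Let $\pi$ give mass $\frac23$ to $0$ and $\frac16$ to each of $\pm\sqrt3$; we also write $\pi$ for its products. The first five moments of $\pi$ are those of $\cc N(0,1)$, and the sixth is $9$ instead of $15$. For $n$ replicas let $Y=(x^k\cdot x^l/N)_{k,l\le n}$ and $Q=N^{1/3}(Y-\Id)$.

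Set $w_N=\chi_1^N+1$, $v_j^N=(w_N-\chi_j^N)^{-1}$, $\Delta_N=S_N(w_N)$ and $z=2+w_NN^{-2/3}$. Let $\gamma_N$ be the centered Gaussian measure on $\R^N$ with covariance $(\theta(z-A))^{-1}$, and let $\ell$ be its density with respect to the standard Gaussian. Then
\begin{equation}\label{eq:fact}
e^{H_N^+}=\big(\tfrac32\big)^N\exp\Big(\frac\theta2x\cdot Ax+\big(\tfrac12-\theta+aN^{-2/3}\big)|x|^2\Big)\pi(x)=P_N\,M(x),
\end{equation}
where
\begin{gather*}
M(x)=\ell(x)\,e^{(a+\theta w_N/2)Q_{1,1}}\,\pi(x),\\
\log P_N=c_N+\frac{bw_N}2-\frac12\Big(\log\det(z-A)-\frac N2-w_NN^{1/3}\Big).
\end{gather*}
We show that $P_N$ carries the CLT and that $M$ converges to $\cc M$. Throughout this section, $K$ denotes a tight sequence of random variables depending only on the eigenvalues, and $\epsilon$ is a small constant.

\begin{lemma}\label{lem:edge}
\begin{enumerate}
\item[(a)] $(w_N,v^N,\Delta_N)\to(w,v,\Delta)$ in distribution in $\R\times\ell^2\times\R$.
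\item[(b)] $(\log P_N-c_N-\frac1{12}\log N)/\sqrt{\frac16\log N}\to\cc N(0,1)$ in distribution.
\item[(c)] For $0\le t\le\epsilon N^{2/3}$, $\ \int_{w_N}^{w_N+t}S_N(y)\,dy\ge-\frac34t^{3/2}-K(1+t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\#\{j:|\chi_j^N|\le y\}\le5y|\mathrm{Im}\,S_N(\omega y)|$. By Proposition \ref{prop:rmt}(b) this count has mean at most $Cy^{3/2}$ for $y\ge1$; for $y>cN^{2/3}$ the bound is trivial. Hence $\E\sum_{|\chi^N_j|>y}(\chi_j^N)^{-2}\le Cy^{-1/2}$, and the same holds for $\chi$ by Fatou's lemma. It follows that $w_N$, $v^N$ and
\[\Delta_N^y=\sum_j\Big(v^N_j-\frac1{\omega y-\chi^N_j}\Big)-\sqrt{\omega y}\]
converge jointly, for any finite set of $y$'s. Since $\Delta_N-\Delta_N^y=S_N(\omega y)+\sqrt{\omega y}$, we have $\limsup_N\E|\Delta_N-\Delta_N^y|^2\le Cy^{-2}$. So the limits of $\Delta_N^y$ are Cauchy in probability as $y\to\infty$, and (a) follows.

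(b) The derivative of $\log\det(2+yN^{-2/3}-A)-yN^{1/3}$ is $S_N(y)$, and $|S_N(y)-\Delta_N|\le(y-w_N)\|v^N\|_2^2$ for $y\ge w_N$. On the event $w_N\le y_0$ we can therefore replace $w_N$ by $y_0$ at the cost of a tight error. Apply Proposition \ref{prop:rmt}(c) and let $y_0\to\infty$.

(c) We have $\mathrm{Re}\sqrt\omega<1.1$. So for $\max(w_N,1)\le y\le2\epsilon N^{2/3}$,
\[S_N(y)\ge\mathrm{Re}\,S_N(\omega y)\ge-\tfrac98\sqrt y-|e_N(y)| .\]
The integral $\int_1^{2\epsilon N^{2/3}}|e_N(y)|y^{-1}dy$ has bounded mean, so $\int_1^T|e_N|\le KT$ for all $T$ in this range. Between $w_N$ and $\max(w_N,1)$ we have $|S_N|\le K$. Integrating gives (c).
\end{proof}

From now on we realize the eigenvalues so that the convergence in (a) is almost sure, and take the eigenvectors to be independent Haar matrices. Let $\E_O$ be the average over the eigenvectors.

Let $d=n(n+1)/2$. Under $\pi$, the matrix $Q$ lies on a lattice with cell volume $\delta_N=(3N^{-2/3})^d$. Let $f_0$ be the density of $Q$ for standard Gaussian replicas. Let $I_\pi$ and $I_0$ be the Cram\'er rate functions of $Y$ in the two cases, so that $I_0(Y)=\frac12(\tr Y-n-\log\det Y)$, and put $J=I_\pi-I_0$.

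\begin{lemma}\label{lem:llt}
Uniformly over lattice points with $|Y-\Id|\le\epsilon$,
\begin{gather}
\pi(Q)=\delta_Nf_0(Q)\,e^{-NJ(Y)}\big(1+O(|Y-\Id|)+o(1)\big),\label{eq:llt}\\
J(Y)=\tfrac18\sum_k(Y_{k,k}-1)^3+O(|Y-\Id|^4).\label{eq:J}
\end{gather}
For $n=2$ we also have
\begin{equation}\label{eq:J2}
|J(Y)|\le C\big(|Y_{1,1}-1|+|Y_{2,2}-1|+Y_{1,2}^2\big)^3 .
\end{equation}
For $n=1$ and all lattice points $Q\ge0$, $\ \pi(Q)\le C\delta_Nf_0(Q)e^{-cQ^3}$.
\end{lemma}
\begin{proof}
The one-site vector $(\sigma^k\sigma^l)_{k\le l}$ takes the value $0$, and its values generate $\mathbb Z^d$. The local limit theorem for large deviations \cite{Ric58} (an exponential tilt followed by the local CLT) expresses $\pi(Q)/\delta_N$ as $e^{-NI_\pi(Y)}$ times the Gaussian prefactor of the tilted covariance. The Wishart density $f_0$ has the same form with $I_0$. The covariances agree at $Y=\Id$, which gives \eqref{eq:llt}.

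Let $\varphi_\pi,\varphi_0$ be the log-Laplace transforms of $(x^kx^l)_{k\le l}$ at one site. Then $J(Y)$ lies between the values of $\varphi_0-\varphi_\pi$ at the two optimal tilts $T$. A monomial has the same mean in both cases unless some $x^k$ has degree at least $6$. Therefore $\varphi_0-\varphi_\pi=\sum_kT_{k,k}^3+O(|T|^4)$. Both tilts satisfy $T_{k,k}=(Y_{k,k}-1)/2+O(|Y-\Id|^2)$, so \eqref{eq:J} follows. For $n=2$ the same count of degrees gives $|\varphi_0-\varphi_\pi|\le C(|T_{1,1}|+|T_{2,2}|+T_{1,2}^2)^3$. Together with $T_{1,2}=O(|Y_{1,2}|)$ this gives \eqref{eq:J2}.

For $n=1$ we have $I_\pi''(y)=1/(y(3-y))$, so $J''(y)=3(y-1)/(2y^2(3-y))$ and $J(y)\ge c(y-1)^3$ on $[1,3]$. Use \eqref{eq:llt} for $y\le1+\epsilon$. For larger $y$, use $\pi(Q)\le e^{-NI_\pi}$ and $f_0\ge N^{-C}e^{-NI_0}$.
\end{proof}

Let $f_N$ be the density of $Q$ under $\gamma_N^{\otimes n}$. The Haar average of $\prod_k\ell(x^k)$ is a continuous function of $Q$. It equals the standard Gaussian conditional expectation of this product given $Q$, which is $f_N(Q)/f_0(Q)$. Hence, for nonsingular $Y$,
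\begin{equation}\label{eq:haar}
\E_O\,M^{\otimes n}(Q)=e^{(a+\theta w_N/2)\tr Q}\,f_N(Q)\,\frac{\pi(Q)}{f_0(Q)} .
\end{equation}
To bound densities we use the following fact. Let $\xi_j\in\R^n$ be independent centered Gaussian vectors, $4d+4$ of which have covariance at least $\varsigma\,\Id$. Then
\begin{equation}\label{eq:char}
\Big|\E\exp\Big(i\sum_j\xi_j\cdot T\xi_j\Big)\Big|\le(1+4\varsigma^2\|T\|^2)^{-d-1}
\end{equation}
for symmetric $T$, so the density of $\sum_j\xi_j\xi_j^{\mathsf T}$ is at most $C\varsigma^{-d}$.

\begin{lemma}\label{lem:mom}
For every $n$ and every continuous $F$ with compact support, $\E_O\,M^{\otimes n}F(Q)\to\cc M^{\otimes n}F(Q)$ almost surely.
\end{lemma}
\begin{proof}
Under $\gamma_N$, the coordinates $\xi_j$ of $N^{-1/3}x$ in the eigenbasis are independent with variances $v_j^N/\theta$. The mean of $Q_{k,k}$ is $(\Delta_N+N^{1/3})/\theta-N^{1/3}$, which tends to $\Delta-b$. By Lemma \ref{lem:edge}(a), the law of $Q$ under $\gamma_N^{\otimes n}$ converges to its law under $\gamma^{\otimes n}$. By \eqref{eq:char} and Fourier inversion, $f_N$ converges uniformly to the limiting density. By \eqref{eq:llt} and \eqref{eq:J}, the sum of \eqref{eq:haar} against $F$ is then a Riemann sum for $\cc M^{\otimes n}F$.
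\end{proof}

Next we control the tails. On the left tail of $Q_{1,1}$ the factor $e^{-Q_{1,1}^3/8}$ grows, so the constant in Lemma \ref{lem:edge}(c) matters.

\begin{lemma}\label{lem:tail}
The following tend to $0$ in probability as $N\to\infty$ and then $L\to\infty$:
\begin{enumerate}
\item[(a)] $\E_O\,M(|Q_{1,1}|>L)$;
\item[(b)] $\E_O\,M^{\otimes2}(|Q_{1,1}|,|Q_{2,2}|\le L_0,\ |Q_{1,2}|>L)$, for any fixed $L_0$.
\end{enumerate}
Moreover, for each $\delta>0$ there is $c>0$ such that $M(|R_{1,1}-\frac13|\ge\delta)\le e^{-cN}$ with probability tending to one.
\end{lemma}
\begin{proof}
Averaging \eqref{eq:fact} over all of $A$ gives
\begin{equation}\label{eq:ann}
\E\big[(e^{-c_N}P_N)^nM^{\otimes n}(Q)\big]=\pi(Q)\,e^{NU(Y)+a\tr Q},
\end{equation}
where $U(Y)=\frac{\theta^2}4\tr Y^2+(\frac12-\theta)\tr Y+\frac n4+\frac n2\log\theta=\frac14\tr(Y-\Id)^2+o(1)$. With high probability $e^{-c_N}P_N\ge1$, by Lemma \ref{lem:edge}(b). There are polynomially many values of $Q$. So a region is negligible if \eqref{eq:ann} is at most $e^{-N^c}$ on it.

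(a) For $Q\ge0$, Lemma \ref{lem:llt} and $f_N\le K$ bound \eqref{eq:haar} by $K\delta_Ne^{KQ-cQ^3}$.

For $-\epsilon N^{1/3}\le Q\le0$, tilt $\gamma_N$ by $e^{-\theta tQ/2}$, which replaces $w_N$ by $w_N+t$. The normalizing constant is
\[e^{\theta tN^{1/3}/2}\prod_j(1+tv_j^N)^{-1/2}=\exp\Big(\frac{bt}2-\frac12\int_{w_N}^{w_N+t}S_N\Big)\le e^{\frac38t^{3/2}+K(1+t)},\]
and the tilted density is at most $K(1+t)$ by \eqref{eq:char}. Take $t=(8Q/9)^2$. The coefficient of $|Q|^3$ in the exponent tends to $-\frac{32}{243}$, so
\[f_N(Q)\le\exp\big(-0.13|Q|^3+K(1+Q^2)\big).\]
For small $\epsilon$, \eqref{eq:J} gives $-NJ\le0.127|Q|^3$. Thus \eqref{eq:haar} is at most $\delta_N\exp(-0.003|Q|^3+K(1+Q^2))$.

For $Y\le1-\epsilon$, \eqref{eq:ann} is at most $e^{-cN}$, because $I_\pi''>\frac12$ on $(0,1)$. These three bounds prove (a) and the last assertion.

(b) Suppose first that $|Q_{1,2}|\le N^{2/11}$. Tilt $\gamma_N^{\otimes2}$ by $e^{\pm Q_{1,2}/2}$. The normalizing constant $\prod_j(1-(v_j^N/2\theta)^2)^{-1/2}$ is at most $K$, since $v_j^N\le1$. With \eqref{eq:char} this gives $f_N(Q)\le Ke^{-|Q_{1,2}|/2}$. By \eqref{eq:J2},
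\[N|J|\le C(1+Q_{1,2}^6/N)\le C+o(1)|Q_{1,2}| .\]
So \eqref{eq:haar} is at most $K\delta_Ne^{-|Q_{1,2}|/4}$, which suffices.

Now write $\rho=Y_{1,2}$ and suppose $N^{2/11-1/3}\le|\rho|\le\epsilon$. We have $U(Y)-I_0(Y)=\tr\psi(\theta Y)$, where
\[\psi(t)=\frac{t^2}4-t+\frac34+\frac12\log t=\frac{(t-1)^3}6-\frac{(t-1)^4}8+\cdots .\]
The eigenvalues of $\theta Y$ are $1\pm\rho+O(N^{-1/3})$, and $\rho^2\gg N^{-1/3}$. By \eqref{eq:J2},
\[U-I_\pi=-\rho^4/4+O(\rho^6+N^{-1/3}\rho^2)\le-\rho^4/8 .\]
So \eqref{eq:ann} is at most $Ce^{-N^{13/33}/8}$.

Finally let $|\rho|\ge\epsilon$, so that $U=\rho^2/2+o(1)$. Chernoff's bound, conditionally on $x^1$, gives
\[\pi(Q)\le\exp\Big(-N\rho^2+\frac{NY_{1,1}}3\log\frac{2+\cosh3\rho}3\Big).\]
Comparing Taylor coefficients shows that
\begin{equation}\label{eq:subg}
\tfrac13(2+\cosh t)<e^{t^2/6}\qquad(t\ne0).
\end{equation}
Hence \eqref{eq:ann} is at most $e^{-cN}$.
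\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tri}]
We first treat $H_N^+$. Let $F\ge0$ be continuous with compact support in $\R$. By Lemmas \ref{lem:mom} and \ref{lem:tail}(b), the first two $\E_O$-moments of $MF(Q_{1,1})$ converge in probability to $\cc MF$ and $(\cc MF)^2$. So $MF\to\cc MF$ in probability. By Lemma \ref{lem:tail}(a), $\cc M(1)$ is finite and $M(1)\to\cc M(1)>0$ in probability. Now (i) follows from Lemma \ref{lem:edge}(b). So does (iii) from \eqref{eq:fact}, since the determinant does not depend on $(a,b)$.

For (ii), let $0\le F\le1$ be a continuous function of the $n\times n$ matrix $Q$. If $F$ has compact support, then $\E_O[M(1)^n\inner F^+]\to\cc M^{\otimes n}F$ by Lemma \ref{lem:mom}. Since $\inner F^+$ is bounded and $M(1)\to\cc M(1)$,
\[\E_O\inner F^+\le\cc G_{a,b}^{\otimes n}F+o(1)\quad\text{in probability}.\]
By Lemma \ref{lem:tail}, $Q$ is tight under $\E\inner\cdot^+$, so this bound extends to all such $F$. Applying it to $1-F$ gives $\E_O\inner F^+\to\cc G_{a,b}^{\otimes n}F$. Applying this to $F\otimes F$, on $2n$ replicas, shows that the $\E_O$-variance vanishes. Thus $\inner F^+\to\cc G_{a,b}^{\otimes n}F$ in probability. Also, $\cc G_{a,b}\exp(Q_{1,1}^3/8-aQ_{1,1}-tQ_{1,1}/2)$ is proportional to $\gamma(e^{(w-t)Q_{1,1}/2})$, which is finite exactly when $t>\chi_1$. So the law of $Q_{1,1}$ determines $\chi_1$.

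It remains to remove the diagonal. For bounded $Q$ we have $f_N/f_0\le Ke^{CN^{1/3}}$. Under $\pi$, deviations of $N^{-1}\sum_i(\sigma_i^1\sigma_i^2)^2$ from $\frac19$ are exponentially unlikely. So this quantity tends to $\frac19$ under $\E\inner\cdot^+$, and $R_{1,1}$ tends to $\frac13$. By Lemma \ref{lem:diag} the same holds under $\E\inner\cdot$.

Put $V'(\sigma)=\beta(2N)^{-1/2}\sum_ig_{i,i}(\sigma_i^2-\frac13)$, a field independent of $\inner\cdot$. The covariance of $V'(\sigma^k)$ and $V'(\sigma^l)$ is bounded, and tends to $\delta_{kl}$ in $\E\inner\cdot$-probability. Expanding the square, for bounded $F$,
\[\E\Big(\Big\langle F\prod_{k\le n}e^{V'(\sigma^k)-1/2}\Big\rangle-\inner F\Big)^2\to0 .\]
Hence $\inner F^+-\inner F\to0$ and $\log Z_N^+-\log Z_N=(2N)^{-1/2}\sum_ig_{i,i}+\frac12+o(1)$ in probability. The right side is tight and its leading terms do not depend on $(a,b)$, so all three claims transfer.
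\end{proof}

\section{Proof of the theorem on the wings}

We first locate the critical line. Let $\lambda_*=-\log4$ and write
\[\beta=3+3Bh,\qquad D=\lambda_*-\frac{\beta^2}6+\frac{\beta^2h^2d}2,\qquad\lambda=\lambda_*+hl,\qquad r=h\rho .\]
Here $(B,d)$ ranges over a fixed large compact set. Let $\cc I=\{\lambda:|l|\le L\}$. The large constant $L$ is chosen in Lemma \ref{lem:loc}, and then $h$ is taken small depending on $L$.

Put $u=2e^\lambda/(1+2e^\lambda)$. The function $\Psi$ is smooth in $r\ge0$, $\lambda$ and $h$, and $\partial_r\Psi=-\frac12\E m^2$. Taylor expansion gives
\begin{equation}\label{eq:taylor}
\begin{gathered}
\E m^2=u^2(r+h^2)-2u^3r^2+O(r^3+rh^2+h^4),\\
\Psi(0,\lambda)=\log(1+2e^\lambda)+\tfrac12uh^2+O(h^4).
\end{gathered}
\end{equation}
At $\lambda_*$ we have $(u,u',u'')=(\frac13,\frac29,\frac2{27})$.

\begin{lemma}\label{lem:line}
For small $h$, the equation $q=\E m^2$ has a smooth solution $q(\lambda)\asymp h$ on $\cc I$, with $q'>0$ and $\Phi^{(4)}<0$. There are smooth functions $(\lambda_c,\beta_c,D_c)(h)$, with the expansions stated in Theorem \ref{thm:wing}, at which $\Phi'=\Phi''=\Phi'''=0$. For $\beta$ near $\beta_c$, $\max_{\cc I}\Phi''$ has the sign of $\beta-\beta_c$.
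\end{lemma}
\begin{proof}
Put $\tau=B+2l/3$, so that $\beta u=1+h\tau+O(h^2)$. By \eqref{eq:taylor},
\[h^{-2}(\beta^2\E m^2-r)=1+2\tau\rho-\tfrac23\rho^2+O(h).\]
Here and below the remainder is $h$ times a smooth function of all variables. The implicit function theorem gives a smooth root $\rho=\rho_0+O(h)$, where $\rho_0=\frac32(\tau+\sqrt{\tau^2+2/3})$. In particular $q'>0$.

The function $\Psi+r^2/(4\beta^2)$ is stationary in $r$ at this root, so $\Phi'=p-2(\lambda-D)/\beta^2$ with $p=\partial_\lambda\Psi$. By \eqref{eq:taylor}, $p=u+\frac12u'h^2-\frac12uu'r^2+O(h^3)$. Therefore
\[h^{-2}\Phi'=P(l)+O(h),\qquad P(l)=\tfrac1{27}\big(l^2+12Bl+3-\rho_0^2\big)+d .\]
With $\varsigma=\tau/\sqrt{\tau^2+2/3}\in(-1,1)$, differentiation gives
\[P'=\frac B3-\frac19\sqrt{\tau^2+2/3}\,(1+\varsigma+\varsigma^2),\qquad P''=\frac2{27}(\varsigma^3-3\varsigma-1).\]
Thus $P'''<0$, and $P''$ vanishes only at $\varsigma_0=-2\sin(\pi/18)$. The maximum of $P'$ is $(B-B_0)/3$, where
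\[3B_0=(1+\varsigma_0+\varsigma_0^2)\sqrt{\frac2{3(1-\varsigma_0^2)}}=0.673\ldots\]
The system $P''=P'=P=0$ has a unique solution in $(\tau,B,d)$, and its Jacobian there is triangular and invertible. The implicit function theorem gives the remaining claims.
\end{proof}

The next lemma will imply replica symmetry on $\cc I$. Let $\alpha=\beta^2\E(s-m^2)^2$. For $x\ge0$ and an independent standard Gaussian $\eta'$, let $W_x,m_x$ denote $W,m$ evaluated at $(h+\sqrt r\eta+\beta\sqrt x\eta',\,\lambda-r/2-\beta^2x/2)$, and put
\[\Gamma(x)=\E\big[(W_x/W_0)\,m_x^2\big].\]
This is the mean square of the posterior mean of a spin that is drawn from the one-spin measure and observed in Gaussian noise with signal-to-noise ratio $\beta^2x$. It is smooth in $x\ge0$ and in the parameters, with $\Gamma(0)=q$ and $\Gamma'(0)=\alpha$.

\begin{lemma}\label{lem:stab}
For small $h>0$ there is $c=c(h)>0$ such that $\alpha\le1-c$ and $\Gamma(x)\le q+(1-c)x$ for all $\lambda\in\cc I$ and $x\in[0,1]$.
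\end{lemma}
\begin{proof}
We have $q\alpha=\E(\partial_\eta m)^2$. Expanding $m$ in Hermite polynomials of $\eta$ gives
\[q(1-\alpha)=\E m^2-\E(\partial_\eta m)^2\ge(\E m)^2-\tfrac12\E(\partial_\eta^2m)^2 .\]
Since $m$ is odd in $y$, $\E m=h/3+O(h^2)$ and $\E(\partial_\eta^2m)^2\le Cr^2(r+h^2)=O(h^3)$. So $\alpha<1$.

Now consider the limit $(\beta,\lambda,r,h)=(3,\lambda_*,0,0)$, where $\Gamma(0)=0$ and $\Gamma'(0)=1$. By \eqref{eq:subg} and the entropy inequality, $m_x^2$ is at most $\frac23$ times the relative entropy of the posterior with respect to the prior. The mean of this entropy is the mutual information, which equals $\frac92\int_0^x(\frac13-\Gamma)$ by the I-MMSE formula \cite{GSV05}. Hence
\[\Gamma(x)\le x-3\int_0^x\Gamma .\]
So $\Gamma''(0)\le-3$, and $\Gamma(x)<x$ for $x>0$. By continuity there is $x_0>0$ such that, for small $h$, $\Gamma$ is concave on $[0,x_0]$ and $\Gamma(x)<q+x$ on $[x_0,1]$. On the first interval $\Gamma(x)\le q+\alpha x$. Compactness gives $c$.
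\end{proof}

Split \eqref{eq:HS} as $Z^{\rm in}+Z^{\rm out}$ according to whether $\lambda\in\cc I$.

\begin{lemma}\label{lem:loc}
If $L$ is large and then $h$ is small, there is $c>0$ such that $\log Z^{\rm out}\le N(\Phi(\lambda_*)-c)$ with probability tending to one.
\end{lemma}
\begin{proof}
Let $\cc F(r,\lambda)=\Psi(r,\lambda)+r^2/(4\beta^2)-(\lambda-D)^2/\beta^2$ and $e=\lambda-\lambda_*$. By \eqref{eq:sum}, for every $r\ge0$,
\[\E L_1(\lambda)-N(\lambda-D)^2/\beta^2\le N\cc F(r,\lambda).\]
By \eqref{eq:taylor}, $\cc F(r,\lambda)-\cc F(0,\lambda_*)$ is smooth in $(r,e,h)$ and has no terms of degree less than three. At $h=0$ its cubic part is $(e^3-3er^2+r^3)/81$. Choose $r=2\max(e,0)$. Then, for $Lh\le|e|\le e_0$,
\[\cc F(r,\lambda)-\cc F(0,\lambda_*)\le-|e|^3/81+Che^2+Ce^4\le-L^3h^3/200,\]
provided $e_0$ is small and $L$ is large. On the other hand $\Phi(\lambda_*)\ge\cc F(0,\lambda_*)-Ch^3$, with $C$ independent of $L$. Since $L_1$ is $N$-Lipschitz in $\lambda$, Gaussian concentration on a grid bounds this part of the integral.

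For $|e|>e_0$, put $f_*=\log\frac32-\frac14$. At the tricritical point $\log Z_N^+=Nf_*+o(N)$, and by Lemma \ref{lem:tail} the configurations with $|R_{1,1}-\frac13|\ge e_0/20$ contribute at most $e^{N(f_*-c)}$. When $\|A\|\le3$, moving to the present parameters changes $H_N^+$ by at most $CNh$. For the remaining configurations, \eqref{eq:cond} gives the event $|e|>e_0$ conditional probability at most $e^{-cN}$. So this part is at most $e^{N(f_*-c+Ch)+o(N)}$, with $c,C$ independent of $h$. Finally, $\Phi(\lambda_*)=f_*+O(h)$.
\end{proof}

From now on $h$ is fixed, constants may depend on it, and $H_t^\lambda$ is defined with $q=q(\lambda)$. Put $\phi_t(\lambda)=\Psi(r,\lambda)+t\beta^2q^2/4$. For $\lambda_1,\lambda_2\in\cc I$, write $q_j=q(\lambda_j)$, $r_j=\beta^2q_j$, $\bar q=\sqrt{q_1q_2}$ and $\delta=|\lambda_1-\lambda_2|$. Let $Z_t(v)$ be the sum of $\exp(H_t^{\lambda_1}(\sigma^1)+H_t^{\lambda_2}(\sigma^2))$ over pairs with $R_{1,2}=v$.

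\begin{lemma}\label{lem:two}
For small $\delta$, all $t\in[0,1]$ and all possible values $v$,
\[N^{-1}\E\log Z_t(v)\le\phi_t(\lambda_1)+\phi_t(\lambda_2)-c(v-\bar q)^2+C\delta^4 .\]
\end{lemma}
\begin{proof}
Write $v=v_0+ex$, where $e=\operatorname{sign}v$ and $x=\max(|v|-\bar q,0)$. Define the positive semidefinite matrices
\[\mathsf A_0=\begin{pmatrix}q_1&v_0\\v_0&q_2\end{pmatrix},\qquad\mathsf A_1=\mathsf A_0+x\begin{pmatrix}1&e\\e&1\end{pmatrix}.\]
Let $z\sim\cc N(0,t\beta^2\mathsf A_0)$ and $z'\sim\cc N(0,t\beta^2(\mathsf A_1-\mathsf A_0))$ be independent, and let $\E'$ average over $z'$. Put
\begin{gather*}
y_j=h+\sqrt{(1-t)r_j}\,\eta+z_j+z_j',\qquad\mu_j=\lambda_j-\frac{r_j+t\beta^2x}2,\\
\cc W_\vartheta=\sum_{\sigma_1,\sigma_2\in\{0,\pm1\}}\exp\Big(\vartheta\sigma_1\sigma_2+\sum_{j=1,2}(y_j\sigma_j+\mu_j\sigma_j^2)\Big).
\end{gather*}
With $|\cdot|$ the Frobenius norm, for every $\vartheta\in\R$,
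\begin{equation}\label{eq:GT}
\frac1N\E\log Z_t(v)\le2\E\log\E'\cc W_\vartheta^{1/2}-\vartheta v+\frac{t\beta^2}8\big(|\mathsf A_0|^2+|\mathsf A_1|^2\big)-\frac{t\beta^2v^2}2 .
\end{equation}
This is the Guerra--Talagrand bound \cite[Chapter 13]{Tal11}, and we recall its derivation in our normalization. Attach Poisson--Dirichlet weights of parameter $\frac12$, with independent copies of $z'$ for each weight. Interpolate between $\sqrt t(X(\sigma^1)+X(\sigma^2))$ and $\sum_{i,j}(z_{i,j}+z_{i,j}')\sigma_i^j$, each minus half its variance. Then $\dot C_{1,2}=\frac{t\beta^2N}2(|\mathsf R-\mathsf A|^2-|\mathsf A|^2)$. Here $\mathsf R$ is the overlap matrix of two pairs, and $\mathsf A$ is $\mathsf A_1$ if they use the same weight and $\mathsf A_0$ otherwise. Each case has probability $\frac12$, so \eqref{eq:ibp1} gives the third term. The cross terms of the two variances contribute $t\beta^2v^2/2-t\beta^2v^2$. Removing the constraint with the multiplier $\vartheta$ yields \eqref{eq:GT}.

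Let $\cc B(\vartheta)$ be the right side of \eqref{eq:GT} minus $\phi_t(\lambda_1)+\phi_t(\lambda_2)$. Since $|\cc B''|\le C$, we have $\inf\cc B\le\cc B(0)-c\cc B'(0)^2$. Also $\cc W_0=W(y_1,\mu_1)W(y_2,\mu_2)$ and $\E'W(y_j,\mu_j)=W(y_j-z_j',\lambda_j-r_j/2)$. Cauchy--Schwarz for $\E'$ therefore gives
\begin{equation}\label{eq:B0}
\cc B(0)\le\tfrac14t\beta^2x(q_1+q_2-2\bar q)\le Cx\delta^2 .
\end{equation}
We distinguish three cases.

\emph{Case $|v|\le\bar q$.} Here $\cc B'(0)=g(tv+(1-t)\bar q)-v$, where $g(k)=\E m_1m_2$ is computed for one-spin fields with variances $r_1,r_2$ and covariance $\beta^2k$. Gaussian integration by parts and Lemma \ref{lem:stab} give $|g'|\le1-c$. Moreover
\[g(\bar q)=\tfrac12(q_1+q_2)-\tfrac12\E(m_1-m_2)^2=\bar q+O(\delta^2).\]
So $\cc B'(0)\ge c(\bar q-v)-C\delta^2$, which proves the claim.

\emph{Case $v>\bar q$.} Here $\cc B'(0)=\Gamma_{1,2}(tx)-\bar q-x$. The function $\Gamma_{1,2}$ is smooth in its argument and in $(\lambda_1,\lambda_2)$. It equals $\Gamma$ when $\lambda_1=\lambda_2$, and $\Gamma_{1,2}(0)=g(\bar q)$. Lemma \ref{lem:stab} gives $\cc B'(0)\le-cx+C\delta x+C\delta^2$. Together with \eqref{eq:B0}, this yields $\inf\cc B\le-cx^2+C\delta^4$.

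\emph{Case $v\le-\bar q$.} It suffices to show $\inf\cc B\le-c$. By continuity and compactness, we only need $\inf\cc B<0$ at each point with $\lambda_1=\lambda_2$. If $tx=0$, then $\cc B(0)=0$ and $\cc B'(0)>0$. If $tx>0$, then $z_2'=-z_1'$ is nondegenerate, and equality in Cauchy--Schwarz would force $y_1+y_2=0$. But $y_1+y_2=2h+2\sqrt{(1-t)r}\,\eta$ is almost surely nonzero. So $\cc B(0)<0$.
\end{proof}

Let $\inner\cdot_t^{1,2}$ be the product of the Gibbs measures of $H_t^{\lambda_1}$ and $H_t^{\lambda_2}$, and let $\epsilon_N=\sqrt{\log N/N}$.

\begin{lemma}\label{lem:ov}
The following hold uniformly in $t\in[0,1]$ and in the crystal fields in $\cc I$.
\begin{enumerate}
\item[(a)] For small $\delta$, the bound
\[N^{-1}\log\big\langle e^{cN(R_{1,2}-\bar q)^2}\big\rangle_t^{1,2}\le C(\delta^4+\epsilon_N)\]
holds in expectation, and also with probability at least $1-N^{-10}$. In particular, $\E\inner{(R_{1,2}-\bar q)^2}_t^{1,2}\le C(\delta^4+\epsilon_N)$.
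\item[(b)] For a single $\lambda$, $\ \nu_t((R_{1,2}-q)^2)+\nu_t((R_{1,1}-p)^2)\le C/N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $\cc D_t(\lambda)=\phi_t(\lambda)-\E L_t(\lambda)/N$. The variable $\log Z_t(v)-L_t(\lambda_1)-L_t(\lambda_2)$ is a $C\sqrt N$-Lipschitz function of the Gaussians, and $v$ takes at most $2N+1$ values. So Lemma \ref{lem:two} gives the bound with an additional term $\cc D_t(\lambda_1)+\cc D_t(\lambda_2)$. Take $\lambda_1=\lambda_2$. Jensen's inequality and \eqref{eq:sum} give $\partial_t\cc D_t\le C(\cc D_t+\epsilon_N)$ with $\cc D_0=0$. Hence $\cc D_t\le C\epsilon_N$.

(b) Write $\nu=\nu_t$, $\bar R_{k,l}=R_{k,l}-q$, $\varepsilon_k=\sigma_N^k$ and $R^-_{k,l}=R_{k,l}-\varepsilon_k\varepsilon_l/N$. The Gaussian part of $H_t^\lambda$ has covariance $N\xi(R_{1,2})$ with $\xi(R)=t\beta^2R^2/2+(1-t)rR$, and half its variance is subtracted. Interpolate linearly to it from the covariance $N\xi(R_{1,2}^-)+r\varepsilon_1\varepsilon_2$. At the starting point the last spin is independent of the others and follows the one-spin measure. Along the way,
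\[\dot C_{k,l}=t\beta^2\varepsilon_k\varepsilon_l\bar R_{k,l}+O(1/N).\]
This is bounded, so by \eqref{eq:ibp2} averages of nonnegative functions change by bounded factors.

Let $M_2=\nu(\bar R_{1,2}^2)$, $M_1=\nu(\bar R_{1,2}\bar R_{1,3})$ and $M_0=\nu(\bar R_{1,2}\bar R_{3,4})$. In each of these, symmetry between sites allows us to replace the first factor by $\varepsilon_1\varepsilon_2-q$. We replace the second by its $R^-$ version, at cost $O(1/N)$. The result vanishes at the start of the interpolation. Expand to first order using \eqref{eq:ibp2}, and put $b_2=\E s^2-q^2$, $b_1=\E sm^2-q^2$, $b_0=\E m^4-q^2$. We get
\begin{align*}
M_2&=t\beta^2[b_2M_2-4b_1M_1+3b_0M_0]+O(\cc E),\\
M_1&=t\beta^2[b_1M_2+(b_2-2b_1-3b_0)M_1+(6b_0-3b_1)M_0]+O(\cc E),\\
M_0&=t\beta^2[b_0M_2+(4b_1-8b_0)M_1+(b_2-8b_1+10b_0)M_0]+O(\cc E),
\end{align*}
where $\cc E=N^{-1}+\nu(|\bar R_{1,2}|^3)$. This linear map multiplies $M_2-2M_1+M_0$ by $t\alpha$. It multiplies $M_2-4M_1+3M_0$ by $t\alpha'$, where
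\[\alpha'=\beta^2\E(s-m^2)(s-3m^2)\le\alpha\le1-c .\]
So both combinations are $O(\cc E)$, and hence so are $M_2-M_1$ and $M_1-M_0$. The first equation becomes $M_2=t\alpha'M_2+O(\cc E)$, so $M_2\le C\cc E$. By (a), for any fixed $\epsilon>0$ and large $N$, $\nu(|\bar R_{1,2}|^3)\le\epsilon M_2+CN^{-10}$. Therefore $M_2\le C/N$.

For $M'=\nu((R_{1,1}-p)^2)$, replace one factor by $\varepsilon_1^2-p$ and use \eqref{eq:ibp2} once. This gives $M'\le C/N+C\sqrt{M'M_2}$, so $M'\le C/N$.
\end{proof}

Now fix $(\beta,D)=(\beta_c,D_c)$ and define
\[F_N(\lambda)=\frac{L_1(\lambda)-N\phi_1(\lambda)}{\sqrt N},\qquad\Xi_N(x)=N^{1/6}\big(F_N(\lambda_c+xN^{-1/6})-F_N(\lambda_c)\big).\]

\begin{lemma}\label{lem:clt}
We have $\E F_N(\lambda_c)=O(N^{-1/2})$ and $\E e^{iuF_N(\lambda_c)}=\E e^{iu\zeta_0}+O(N^{-1/2})$. The pair $(F_N(\lambda_c),\Xi_N)$ converges in distribution to $(\zeta_0,\,x\mapsto\zeta_1x)$, locally uniformly in $x$. There are variables $T_N$ with $\E T_N^2\le C$ and $|\Xi_N(x)|\le T_N(1+|x|)^{3/2}$ whenever $\lambda_c+xN^{-1/6}\in\cc I$. Both $\zeta_0$ and $\zeta_1$ have positive variance.
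\end{lemma}
\begin{proof}
The bound on the mean follows from \eqref{eq:sum} and Lemma \ref{lem:ov}(b). Since $F_N'=\sqrt N(\inner{R_{1,1}}_1-p)$, the same lemma gives $\E\Xi_N'(x)^2\le C$. Put $T_N^2=\int\Xi_N'(x)^2(1+x^2)^{-1}dx$. Cauchy--Schwarz gives the growth bound and a local H\"older bound, hence tightness.

For finitely many $\lambda_j$, let $\Theta_t=\sum_jc_j(L_t(\lambda_j)-N\phi_t(\lambda_j))$. Gaussian integration by parts gives
\begin{align*}
\partial_t\E e^{i\Theta_t}={}&\frac{\beta^2N}4\Big(\sum_jc_jq_j\Big)^2\E e^{i\Theta_t}-\frac{i\beta^2N}4\sum_jc_j\E\big[e^{i\Theta_t}\inner{(R_{1,2}-q_j)^2}_t^{j,j}\big]\\
&-\frac{\beta^2N}4\sum_{j,k}c_jc_k\E\big[e^{i\Theta_t}\inner{(R_{1,2}-\sqrt{q_jq_k})^2}_t^{j,k}\big].
\end{align*}
Choose the $\lambda_j$ and $c_j$ so that $\Theta_1=u_0F_N(\lambda_c)+\sum_ju_j\Xi_N(x_j)$. Then $c_j=O(N^{-1/3})$ and $|\lambda_j-\lambda_k|=O(N^{-1/6})$. By Lemma \ref{lem:ov}, the last two terms are $O(N^{-1/3}+N^{1/3}\epsilon_N)=o(1)$. With $u'=\sum_ju_jx_j$, we have $\sqrt N\sum_jc_jq_j\to u_0q+u'q'$. Thus
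\[\E e^{i\Theta_1}=\exp\big(\tfrac14\beta^2(u_0q+u'q')^2\big)\,\E e^{i\Theta_0}+o(1).\]
The variable $\sqrt N\Theta_0$ is a sum of $N$ centered i.i.d.\ terms, each converging in $L^2$ to the centered version of $u_0\Lambda+u'\Lambda'$. The classical CLT gives \eqref{eq:cov}. If only $u_0$ is present, then $c_1=u_0N^{-1/2}$ and every error is $O(N^{-1/2})$.

For positivity, regard $\Lambda$ as a function of $\eta$. Then $\E(\partial_\eta\Lambda)^2=\beta^2q^2$ and $\E(\partial_\eta^2\Lambda)^2=\alpha\beta^2q^2$. Let $\varphi=c_0\Lambda+c_1\Lambda'$. The first identity and its derivative in $\lambda$ give
\[\beta^2q(c_0q+c_1q')=\E[\partial_\eta\Lambda\,\partial_\eta\varphi]=\E[(\eta\,\partial_\eta\Lambda-\partial_\eta^2\Lambda)\varphi].\]
The factor $\eta\,\partial_\eta\Lambda-\partial_\eta^2\Lambda$ is centered, with variance $(1+\alpha)\beta^2q^2$. By Cauchy--Schwarz, \eqref{eq:cov} is at least $\frac{1-\alpha}2\Var\varphi$. Neither $\Lambda$ nor $\Lambda'$ is constant: both are unbounded in $\eta$, the latter because $q'>0$.
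\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wing}]
(i) By Lemma \ref{lem:ov} and \eqref{eq:sum}, $\E L_1/N\to\phi_1$ uniformly on $\cc I$. With \eqref{eq:HS}, Gaussian concentration and Lemmas \ref{lem:loc} and \ref{lem:diag}, this gives $f=\max_{\cc I}\Phi$. At $(\beta_c,D_c)$, Lemma \ref{lem:line} gives
\begin{equation}\label{eq:quartic}
\Phi(\lambda)\le\Phi(\lambda_c)-c(\lambda-\lambda_c)^4\qquad(\lambda\in\cc I).
\end{equation}
So for nearby parameters all maximizers are close to $\lambda_c$.

If $\beta<\beta_c$, then $\Phi''<0$, so the maximizer and $f$ are smooth in $D$. If $\beta>\beta_c$, then $\Phi''$ is positive exactly on a short interval near $\lambda_c$, which does not depend on $D$ and contains no maximizer. Increasing $D$ adds an increasing affine function to $\Phi$. Hence the maximum to the right of this interval, minus the maximum to its left, is strictly increasing in $D$. For $\beta$ close to $\beta_c$ it changes sign near $D_c$. At its zero, and only there, the maximizer $\lambda$ and $\partial_Df=2(\lambda-D)/\beta^2$ jump.

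(ii) For $x\in N^{1/6}(\cc I-\lambda_c)$, put
\[\cc H_N(x)=\Xi_N(x)+N^{2/3}\big(\Phi(\lambda_c+xN^{-1/6})-\Phi(\lambda_c)\big).\]
The integrand of \eqref{eq:HS} equals $\exp(Nf+\sqrt NF_N(\lambda_c)+N^{1/3}\cc H_N(x))$. By Lemma \ref{lem:clt} and \eqref{eq:quartic},
\[\cc H_N(x)\to\zeta_1x-\kappa x^4/4\ \text{ locally uniformly in law},\qquad\cc H_N(x)\le T_N(1+|x|)^{3/2}-cx^4 .\]
The limit has the unique maximizer $x_*=(\zeta_1/\kappa)^{1/3}$, and its maximum is $\Upsilon$. So $\Upsilon_N=\max\cc H_N$ and any maximizer $x_N$ converge to $\Upsilon$ and $x_*$, jointly with $F_N(\lambda_c)\to\zeta_0$. Moreover $0\le\Upsilon_N\le C(1+T_N^{8/5})$, so $\Upsilon_N$ is uniformly integrable.

The exponent in \eqref{eq:HS} is $CN$-Lipschitz in $\lambda\in\cc I$, so $\log Z^{\rm in}$ is within $O(\log N)$ of its maximum. The variable $\log(Z^{\rm out}/Z^{\rm in})$ is $C\sqrt N$-Lipschitz in the Gaussians, and its median is at most $-cN$ by Lemma \ref{lem:loc}. Hence $\E\log(Z_N^+/Z^{\rm in})\to0$. With Lemma \ref{lem:diag} we obtain
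\[\log Z_N=Nf+\sqrt NF_N(\lambda_c)+N^{1/3}\Upsilon_N+O(\log N)\qquad\text{in }L^1 .\]
Both expansions in (ii) now follow from Lemma \ref{lem:clt} and uniform integrability.

(iii) The same description of the integrand shows that, under the joint law of $(\lambda,\sigma)$, $N^{1/6}(\lambda-\lambda_c)-x_N\to0$ in probability. Since $p=2(\lambda_c-D)/\beta^2$, \eqref{eq:cond} gives
\[N^{1/6}(R_{1,1}-p)-2x_N/\beta^2\to0 .\]

For two replicas, draw $\lambda_1,\lambda_2$ independently. Apply Lemma \ref{lem:ov}(a) to all pairs in a grid of mesh $1/N$; moving to the nearest grid point changes Gibbs weights by a bounded factor. As $\epsilon_N\ll N^{-2/5}$, with high probability the event $|R_{1,2}-\bar q|\ge N^{-1/5}$ has vanishing Gibbs probability, simultaneously for all $\lambda_1,\lambda_2$ within $O(N^{-1/6})$ of $\lambda_c$. For such pairs,
\[\bar q=q+q'\Big(\frac{\lambda_1+\lambda_2}2-\lambda_c\Big)+O(N^{-1/3}).\]
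Therefore $N^{1/6}(R_{1,2}-q)-q'x_N\to0$. Lemma \ref{lem:diag} transfers both limits from $\inner\cdot^+$ to $\inner\cdot$.
\end{proof}

\end{document}
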